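# A Sharp Condition-Number Threshold for CP Approximation and Quantized Tensor Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tensors of low CANDECOMP/PARAFAC (CP) rank can have diverging factors, and best low-rank approximations need not exist. Tensors with a singular value decomposition (SVD-tensors) have neither defect. This paper gives a sharp condition, checkable by matrix SVDs, under which general tensors behave like SVD-tensors. Let the order be $W\ge3$ and let $r$ be at most the smallest dimension. Suppose the leading $r$ singular values of all $W$ matricizations lie within a factor $\kappa<\sqrt{W-1}$ of one another. We prove that requiring factor matrices of bounded condition number increases the optimal rank-$r$ approximation error by at most a constant factor. The constants depend only on $W$ and $\kappa$, and the statement fails at $\kappa=\sqrt{W-1}$. If these singular values are equal, the factors can be taken orthonormal. For fixed $W$ and $\kappa$, a randomized algorithm finds such an approximation in polynomial time, up to an inverse-polynomial additive error. As an application, consider a rank-$r$ tensor with dimensions $n$ that satisfies the same condition and a signal strength bound. If all entries are observed through a known noisy quantizer with strongly log-concave likelihood, the tensor is recovered in polynomial time with root mean squared error $O(\sqrt{r/n^{W-1}})$.**

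***Index Terms*—higher-order tensor, CP rank, tensor SVD, condition number, tensor recovery, quantization**

## I. Introduction

Low-rank matrix methods rest on the SVD, which writes every matrix as a sum of orthogonal components. Most higher-order tensors have no such decomposition. Their components can be nearly parallel and nearly cancel, so the set of tensors of CP rank at most $r$ is not closed [2].

This difficulty appears in the work of Wang, Wang and Xiong on recovery from quantized measurements [1]. For fixed order $W$ and dimensions $n$, their error bound is $O(\sqrt{r^{W-1}/n^{W-1}})$ for general tensors and $O(\sqrt{r/n^{W-1}})$ for SVD-tensors. Both bounds concern global minimizers of nonconvex problems. Their algorithmic guarantee is convergence to a critical point, and it assumes that the factors stay bounded.

It is therefore natural to ask when a general tensor is as well behaved as an SVD-tensor. The usual answers impose conditions on the unknown factors. We give an answer in terms of the singular values of the matricizations.

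*a) Contributions:* The results hold for $W\ge3$ and ranks up to the smallest dimension.

- Below condition number $\sqrt{W-1}$, ill-conditioned factors improve a CP approximation by at most a constant factor, uniformly in the rank and the dimensions (Theorem 1). The threshold is sharp (Theorem 3).
- The distance from any tensor to the SVD-tensors with equal weights is determined, up to a constant, by its CP approximation error and its singular values (Theorem 2).
- Below the threshold, CP approximation has a polynomial-time constant-factor algorithm, with a small additive error and no increase in rank (Theorem 4).
- Below the threshold, sufficiently strong and fully observed tensors are recovered from quantized measurements in polynomial time, at the rate that [1] gives for SVD-tensors (Theorem 5).

*b) Related Work:* Best CP approximations exist under coherence constraints on the factors [3]. Evert and De Lathauwer [4] certify existence near a given low-rank tensor through generalized eigenvalues of its slices. Perturbation bounds are known for nearly orthogonal tensors [5]. Theorem 1 assumes nothing about the factors, and it allows an approximation error comparable to the norm of the whole tensor.

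Two exact special cases of our structural results are known. Kempf–Ness theory [6] implies that a tensor of rank $r$ whose matricizations all have $r$ equal nonzero singular values is an SVD-tensor. For $r=2$ and zero error, the value $\sqrt{W-1}$ can be read from the entanglement polytope of the W state [7]. To our knowledge, stable versions that are uniform in $r$ are new.

Relative-error algorithms for arbitrary inputs take time exponential in $r$ or return a polynomially larger rank [8]. Robust polynomial-time methods assume orthogonal, well-conditioned or random factors [9]–[11]. Our algorithm borrows power iteration from [9], random contractions and singular value clipping from [10], [11], and alternating scaling from [12].

Quantized tensor recovery is also studied in [13], [14]. Covering bounds [15] give statistical rates linear in $r$ up to logarithms, but no efficient estimator. Efficient Tucker methods pay for all $r^W$ entries of the core [16].

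*c) Preliminaries and Notations:* Tensors lie in $\mathbb R^{n_1\times\cdots\times n_W}$, with $W\ge3$ and $r\le\min_w n_w$. The mode-$w$ matricization of $\mathcal X$ is $X_{(w)}$. An *unfolding* is the matrix obtained from any split of the modes into two nonempty groups. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms, and $\sigma_j$ is the $j$-th largest singular value. Distances between tensors use the Frobenius norm.

We write $M\cdot_w\mathcal X$ for the action of $M$ in mode $w$, and $(M_w)\mathcal X$ when a matrix $M_w$ acts in every mode. Let $\mathcal I=\sum_{i\le r}e_i\circ\cdots\circ e_i$. The tensors of rank at most $r$ are those of the form
$$A_1\circ\cdots\circ A_W:=(A_w)\mathcal I,\qquad A_w\in\mathbb R^{n_w\times r}.$$
If all singular values of the $A_w$ lie in $[1/t,t]$, the $r$ nonzero singular values of every unfolding lie in $[t^{-W},t^W]$. If $\|A_w\|,\|B_w\|\le t$, telescoping gives
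$$\|(A_w)\mathcal I-(B_w)\mathcal I\|_F\le t^{W-1}\sum_w\|A_w-B_w\|_F. \tag{1}$$
We often use Mirsky's inequality $\sum_j(\sigma_j(A)-\sigma_j(B))^2\le\|A-B\|_F^2$.

The letter $C$ denotes constants that depend only on $W$ and on the parameter $\kappa$ or $\tau$ below. They never depend on $r$ or the dimensions.

## II. Problem Formulation

For a tensor $\mathcal Y$, define
$$\overline\sigma(\mathcal Y)=\max_w\sigma_1(Y_{(w)}),\quad \underline\sigma(\mathcal Y)=\min_w\sigma_r(Y_{(w)}),\quad \kappa_r(\mathcal Y)=\frac{\overline\sigma(\mathcal Y)}{\underline\sigma(\mathcal Y)},$$
with $\kappa_r=\infty$ if $\underline\sigma=0$. The optimal approximation error is
$$\mathrm{OPT}_r(\mathcal Y)=\inf\{\|\mathcal Y-\mathcal X\|_F:\operatorname{rank}(\mathcal X)\le r\}.$$
For $\tau\ge1$ and $s>0$, consider the compact set
$$\mathcal S_\tau(s)=\{s\,A_1\circ\cdots\circ A_W:\ \tau^{-1}\le\sigma_r(A_w)\le\sigma_1(A_w)\le\tau\ \text{ for all }w\},$$
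and write $\mathcal S_\tau=\mathcal S_\tau(1)$. An SVD-tensor is a weighted sum of rank-one terms whose factors are orthonormal in each mode. Thus $\mathcal S_1(s)$ consists of the SVD-tensors with $r$ weights equal to $s$, and $\mathcal S_\tau(s)$ consists of their images under well-conditioned changes of basis.

We study two questions. (P1): Which values of $\kappa_r$ allow the rank constraint to be replaced by $\mathcal S_\tau(s)$? (P2): Can approximation and quantized recovery then be carried out efficiently?

## III. Theoretical Analysis

### A. Main Theoretical Results

*a) General Tensor:* The first theorem answers (P1).

**Theorem 1:** Let $1\le\kappa<\sqrt{W-1}$. There are $\tau$ and $C$, depending only on $W$ and $\kappa$, such that every tensor with $\kappa_r(\mathcal Y)\le\kappa$ satisfies
$$\operatorname{dist}\big(\mathcal Y,\mathcal S_\tau(\underline\sigma(\mathcal Y))\big)\le C\,\mathrm{OPT}_r(\mathcal Y). \tag{2}$$
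In particular, if such a tensor is a limit of tensors of rank at most $r$, then it belongs to $\mathcal S_\tau(\underline\sigma(\mathcal Y))$.

*b) SVD-Tensor:* Define the spread of the singular values about $s$ by
$$\mathrm{sp}_s(\mathcal Y)=\max_w\Big(\sum_{j\le r}(\sigma_j(Y_{(w)})-s)^2\Big)^{1/2}.$$

**Theorem 2:** There is $C$, depending only on $W$, such that for every $\mathcal Y$ and $s>0$,
$$\tfrac12\big(\mathrm{OPT}_r(\mathcal Y)+\mathrm{sp}_s(\mathcal Y)\big)\le\operatorname{dist}(\mathcal Y,\mathcal S_1(s))\le C\big(\mathrm{OPT}_r(\mathcal Y)+\mathrm{sp}_s(\mathcal Y)\big).$$

*c) Analysis:* Theorem 1 gives an explicit existence certificate. Suppose some rank-$r$ fit of $\mathcal Y$ has error $\eta$, and
$$\overline\sigma(\mathcal Y)+\eta<\sqrt{W-1}\,\big(\underline\sigma(\mathcal Y)-\eta\big).$$
Then $\mathcal Y$ has a best rank-$r$ approximation. Indeed, a nearest point in the closure of the rank constraint has $\kappa_r<\sqrt{W-1}$, so it has rank $r$.

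The hypothesis allows factors that are far from orthogonal. If $a,b$ are unit vectors with inner product $e^{-2x}$, $x>0$, then
$$\kappa_2(a^{\circ W}-b^{\circ W})^2=\frac{\tanh((W-1)x)}{\tanh x}<W-1.$$

*d) Fundamental limitation:* The threshold cannot be raised.

**Theorem 3:** For every $W\ge3$ and $r\ge2$, there is a tensor with $\kappa_r(\mathcal Y)=\sqrt{W-1}$, $\mathrm{OPT}_r(\mathcal Y)=0$ and rank greater than $r$. It has no best rank-$r$ approximation, and (2) fails for every $\tau$ and $C$.

### B. Proofs

A CP decomposition is unchanged when the same columns are negated in two factor matrices. Lemma 1 shows that these symmetries force an imbalance in the matricizations if they are far from orthogonal. Lemma 2 converts bounds on the symmetries into bounds on the factors.

Let $\mathcal X=A_1\circ\cdots\circ A_W$ with invertible $r\times r$ factors. For a diagonal sign matrix $D$, set
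$$T_w=A_wDA_w^{-1},\qquad P_w=T_w^TT_w,\qquad H_w=(I-P_w)(I+P_w)^{-1}.$$

**Lemma 1:** The spectrum of $H_w$ is symmetric about zero, with multiplicities, and
$$\sum_w\langle\mathcal X,H_w\cdot_w\mathcal X\rangle\ge\Big(1-\frac2W\Big)\sum_w\|H_w\cdot_w\mathcal X\|_F^2. \tag{3}$$
For $0<c<1$, let $\Pi_w^+$ and $\Pi_w^-$ be the spectral projections of $H_w$ onto $(c,1)$ and $(-1,-c)$. With $\Lambda=c+c^2+\cdots+c^{W-1}$,
$$\sum_w\|\Pi_w^+\cdot_w\mathcal X\|_F^2\ge\Lambda\sum_w\|\Pi_w^-\cdot_w\mathcal X\|_F^2. \tag{4}$$

*Proof:* Since $T_w^2=I$, we have $P_wT_w=T_wP_w^{-1}$. Hence $T_w$ maps the $h$-eigenspace of $H_w$ onto the $(-h)$-eigenspace, multiplying squared norms by $(1-h)/(1+h)$. This proves the symmetry.

Let $\mu(h_1,\dots,h_W)$ be the squared norm of the component of $\mathcal X$ in the corresponding product of eigenspaces. Applying $T_w$ and $T_v$ in two distinct modes fixes $\mathcal X$. Therefore $\mu(h)/\prod_w(1+h_w)$ is invariant under an even number of sign changes.

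Both inequalities are linear in $\mu$, so it suffices to treat one orbit of these sign changes, normalized to have mass one. Put $c_w=|h_w|<1$ and $\pi=\prod_wc_w$. On the orbit, $\mu$ is the law of $(\xi_wc_w)_w$, where the $\xi_w$ are independent signs with means $c_w$, conditioned on one value of $\prod_w\xi_w$. The conditioning event has probability $(1\pm\pi)/2$. Under the conditional law,
$$\mathbb E h_w=\frac{c_w^2\pm\pi}{1\pm\pi}\ge\frac{c_w^2-\pi}{1-\pi},\qquad \mathbb P(\xi_w=-1)\le\frac{1-c_w}{1-\pi}.$$

Let $m=W^{-1}\sum_wc_w^2$. Then $\pi\le m^{W/2}$, so
$$\frac1W\sum_w\mathbb Eh_w\ge m\,\frac{1-m^{W/2-1}}{1-m^{W/2}}\ge\Big(1-\frac2W\Big)m.$$
The last step uses concavity of $y\mapsto y^{1-2/W}$. This proves (3).

For (4), let $J=\{w:c_w>c\}$, which we may assume nonempty. Let $y$ be the mean of $c_w$ over $J$. Then $y>c$ and $\pi\le y^W$, so
$$\sum_{w\in J}\mathbb P(\xi_w=-1)\le|J|\frac{1-y}{1-y^W}\le\frac{|J|}{1+\Lambda}.$$
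Thus $\sum_{w\in J}\mathbb P(\xi_w=1)\ge\Lambda\sum_{w\in J}\mathbb P(\xi_w=-1)$, which is (4). ∎

The normalization in the next lemma is a variant of Forster's scaling [17].

**Lemma 2:** Let $A$ be invertible and $t\ge1$. Suppose $ADA^{-1}$ has at most $k$ singular values above $t$ for every diagonal sign matrix $D$. Then the columns of $A$ can be positively rescaled so that at most $8k$ singular values lie outside $[1/(2t),2t]$.

*Proof:* Let $\Gamma=A^TA$ and $E_z=\operatorname{diag}(e^{z_i/2})$. Expanding in principal minors gives
$$\log\det(I+E_z\Gamma E_z)-\tfrac12\sum_iz_i=\log\sum_{S\subseteq[r]}\det(\Gamma_S)\,e^{\sum_{i\in S}z_i-\frac12\sum_iz_i}.$$
All the minors are positive, so this function tends to infinity with $\|z\|$. Rescale the columns at a minimizer. This leaves $ADA^{-1}$ unchanged. For the rescaled $\Gamma$, stationarity says that $R=\Gamma(I+\Gamma)^{-1}$ has all diagonal entries equal to $1/2$. Hence the average of $DRD$ over $D$ is $I/2$.

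Let $V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalues below $1/(4t^2)$, and let $m=\dim V$. For each $D$, the inequality $\|ADx\|\le t\|Ax\|$ holds on a subspace of codimension at most $k$. Since $R\preceq\Gamma$ and $R\preceq I$, the compression of $DRD$ to $V$ has trace at most $k+m/4$. Averaging gives $m/2\le k+m/4$, so $m\le4k$.

Replacing $A$ by $A^{-T}$ transposes $ADA^{-1}$ and replaces $R$ by $I-R$. The same argument then bounds the number of large singular values. ∎

**Proposition 1:** Let $1\le\kappa<\sqrt{W-1}$ and $\operatorname{rank}(\mathcal X)\le r$. Suppose that, for every $w$,
$$\sum_{j\le r}\operatorname{dist}\big(\sigma_j(X_{(w)}),[1,\kappa]\big)^2\le\eta^2.$$
Then $\operatorname{dist}(\mathcal X,\mathcal S_\tau)\le C\eta$, where $\tau$ and $C$ depend only on $W$ and $\kappa$.

*Proof:* By continuity, assume the factors have full column rank. Restricting to their column spaces makes them invertible. Each $X_{(w)}$ is within $\eta$ of a matrix with $r$ singular values in $[1,\kappa]$. Therefore every orthogonal projection $\Pi$ satisfies
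$$\sqrt{\operatorname{rank}\Pi}-\eta\le\|\Pi\cdot_w\mathcal X\|_F\le\kappa\sqrt{\operatorname{rank}\Pi}+\eta. \tag{5}$$

*Step 1: few directions are ill conditioned.* Choose $c<1$ with $\Lambda>\kappa^2$. This is possible because $\kappa^2<W-1$. Fix $D$, and let $k=\sum_w\operatorname{rank}\Pi_w^+=\sum_w\operatorname{rank}\Pi_w^-$. By (4) and (5),
$$\sqrt\Lambda\,(\sqrt k-\sqrt W\eta)\le\kappa\sqrt k+\sqrt W\eta,$$
so $k\le C\eta^2$. Thus every $T_w$ has at most $C\eta^2$ singular values above $t=\sqrt{(1+c)/(1-c)}$.

Put $\ell=2t$ and apply Lemma 2 in each mode. We obtain $\mathcal X=(A_w)\mathcal D$, where $\mathcal D$ is diagonal with weights $\zeta_i>0$ and each $A_w$ has at most $C\eta^2$ singular values outside $[1/\ell,\ell]$.

Obtain $B_w$ from $A_w$ by replacing these exceptional singular values by one. Let $\Pi_w$ project onto the remaining left singular vectors, and write $\Pi=(\Pi_w)$. Then $\Pi_wA_w=\Pi_wB_w$, and (5) gives
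$$\|\mathcal X-\Pi\mathcal X\|_F\le C\eta. \tag{6}$$

*Step 2: few weights are extreme.* We have
$$(\Pi\mathcal X)_{(1)}^T=M\operatorname{diag}(\zeta)N,\qquad N=(\Pi_1B_1)^T,$$
where $M$ has columns $\bigotimes_{w\ge2}\Pi_wB_we_i$. By (1), $M$ is within $C\eta$ of the same matrix formed without the $\Pi_w$. Consequently, with at most $C\eta^2$ exceptions each:

- the singular values of $M$ are at least $\ell^{1-W}/2$;
- those of $N$ are at least $1/\ell$;
- those of the product lie in $[1/2,2\kappa]$, by (6).

Since $\|M\|\|N\|\le\ell^W$, at most $C\eta^2$ weights are below $\ell^{-W}/2$.

Suppose $m$ weights exceed $4\kappa\ell^W$. Consider vectors $x$ in the nonexceptional right singular space of $N$, with $Nx$ supported on these $m$ coordinates and $\operatorname{diag}(\zeta)Nx$ in the nonexceptional right singular space of $M$. They form a subspace of dimension at least $m-C\eta^2$, on which the product expands norms by more than $2\kappa$. Hence $m\le C\eta^2$.

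*Step 3: repair.* Obtain $\mathcal D'$ by replacing the extreme weights by one, and let $\mathcal X'=(B_w)\mathcal D'$. Then $\mathcal X'\in\mathcal S_\tau$ for a constant $\tau$. Its matricizations have bounded operator norm, so $\|\mathcal X'-\Pi\mathcal X'\|_F\le C\eta$.

The tensor $\Pi(\mathcal X-\mathcal X')=(\Pi_wB_w)(\mathcal D-\mathcal D')$ has rank at most $C\eta^2$. Its first matricization is the sum of a matrix of operator norm at most $C$ and a matrix of Frobenius norm at most $\eta$. Projecting both onto its column space shows that its Frobenius norm is at most $C\eta$. Together with (6), this gives $\|\mathcal X-\mathcal X'\|_F\le C\eta$. ∎

*Proof of Theorem 1:* Scale so that $\underline\sigma(\mathcal Y)=1$. By Mirsky's inequality, Proposition 1 applies to any $\mathcal X$ of rank at most $r$, with $\eta=\|\mathcal Y-\mathcal X\|_F$. Use the triangle inequality and take the infimum over $\mathcal X$. ∎

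*Proof of Theorem 2:* The lower bound follows from Mirsky's inequality. For the upper bound, let $s=1$ and take any $\eta>\mathrm{OPT}_r(\mathcal Y)+\mathrm{sp}_1(\mathcal Y)$. Proposition 1 with $\kappa=1$ gives $\mathcal X=(A_w)\mathcal I\in\mathcal S_\tau$ within $C\eta$ of $\mathcal Y$.

Restrict to the column spaces of the $A_w$. Then $\|X_{(w)}X_{(w)}^T-I\|_F\le C\eta$ and $\sigma_r(X_{(w)})\ge\tau^{-W}$. Since $\operatorname{tr}H_w=0$, inequality (3) yields
$$\sum_w\|H_w\|_F^2\le C\eta\sum_w\|H_w\|_F.$$
Thus $\|H_w\|_F\le C\eta$. As $\|P_w\|\le\tau^4$, also $\|P_w-I\|_F\le C\eta$.

With $\Gamma_w=A_w^TA_w$, we have $A_w^T(P_w-I)A_w=D\Gamma_wD-\Gamma_w$. Averaging over $D$ shows that the off-diagonal part of $\Gamma_w$ has Frobenius norm at most $C\eta$. After its columns are normalized, $A_w$ is therefore within $C\eta$ of an orthogonal matrix.

By (1), $\mathcal X$ is within $C\eta$ of an SVD-tensor with positive weights $\zeta_i$. Mirsky's inequality gives $\sum_i(\zeta_i-1)^2\le C\eta^2$, so the weights can be replaced by one. ∎

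*Proof of Theorem 3:* We use the classical example of [2]. Let
$$\mathcal Y=\lim_{t\to0}\frac{(e_1+te_2)^{\circ W}-e_1^{\circ W}}t+\sum_{i=3}^re_i^{\circ W}.$$
Then $\mathrm{OPT}_r(\mathcal Y)=0$, and every matricization has singular values $\sqrt{W-1},1,\dots,1$.

If $\mathcal Y$ had rank $r$, its factors would be invertible. There would then be a basis of vectors $x$ for which $x^T\cdot_1\mathcal Y$ has rank one. However, this contraction has rank at least two whenever $x_1\ne0$. ∎

## IV. Algorithm

We now compute an approximate projection onto $\mathcal S_\tau(s)$. Running time counts real arithmetic operations, Gaussian samples and matrix SVDs.

Scale so that $s=1$. The algorithm first changes bases by minimizing
$$\Psi(P)=\langle\mathcal Y,(P_w)\mathcal Y\rangle-\sum_w\log\det P_w,\qquad \tau^{-2}I\preceq P_w\preceq\tau^2I. \tag{7}$$
As a function of one $P_w$, this is $\operatorname{tr}(P_wM)-\log\det P_w$ plus a constant, for some $M\succeq0$. Its minimizer inverts the eigenvalues of $M$ and clips them to $[\tau^{-2},\tau^2]$.

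For a tuple $x=(x_1,\dots,x_W)$ of unit vectors, write $x^\circ=x_1\circ\cdots\circ x_W$. A *power step* for $\mathcal Z$ simultaneously replaces each $x_w$ by the normalized contraction of $\mathcal Z$ with the other vectors. A trial that meets a zero contraction is discarded. Below, $\theta>0$ is a sufficiently small constant depending on $W$ and $\tau$.

---

**Algorithm 1** Clipped Whitening and Rounding

**Input:** $\mathcal Y$, $r$, $\tau$, and $\epsilon,\delta\in(0,1)$.

1. Let $V_w$ contain the leading $r$ left singular vectors of $Y_{(w)}$. Replace $\mathcal Y$ by $(V_w^T)\mathcal Y$.
2. While some unfolding has norm above $2\tau^W$, cap its singular values at $\tau^W$.
3. Starting from $P_w=I$, minimize (7) cyclically over the modes for $Cr^4/\epsilon^4$ sweeps. Set $\mathcal Z=(P_w^{1/2})\mathcal Y$.
4. Repeat $(2r)^C\log(2r/\delta)$ times:
   - Draw a standard Gaussian $g\in\mathbb R^r$. For $w\ge2$, let $x_w$ be a leading left singular vector of the mode-$w$ matricization of $g^T\cdot_1\mathcal Z$.
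   - Let $x_1$ be the normalized contraction of $\mathcal Z$ with $x_2,\dots,x_W$.
   - Take $T=\lceil\log_2(\sqrt r/(\epsilon\theta^4))\rceil$ power steps.
   - Keep $x$ if every vector ends within $\theta/2$ of its starting value and $\langle\mathcal Z,x^\circ\rangle\ge1-\theta^3$.
5. Starting from $\mathcal F=\emptyset$, scan the kept tuples. Add $x$ to $\mathcal F$ if $\sum_{y\in\mathcal F}|\langle x^\circ,y^\circ\rangle|\le1/2$.
6. Pad or truncate $\mathcal F$ to $r$ tuples of unit vectors. Let $\hat O_w$ be an orthogonal matrix nearest to the matrix of their mode-$w$ vectors.

**Return:** $\hat{\mathcal X}=(V_wP_w^{-1/2}\hat O_w)\mathcal I$.

---

**Theorem 4:** Fix $W$ and $\tau$. Algorithm 1 runs in time polynomial in $\prod_wn_w$, $1/\epsilon$ and $\log(1/\delta)$. For every input it returns $\hat{\mathcal X}\in\mathcal S_\tau(s)$, and with probability at least $1-\delta$,
$$\|\hat{\mathcal X}-\mathcal Y\|_F\le C\big(\operatorname{dist}(\mathcal Y,\mathcal S_\tau(s))+\epsilon s\big).$$
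In particular, if $\kappa_r(\mathcal Y)\le\kappa<\sqrt{W-1}$, taking $s=\underline\sigma(\mathcal Y)$ and $\tau$ from Theorem 1 gives
$$\|\hat{\mathcal X}-\mathcal Y\|_F\le C\big(\mathrm{OPT}_r(\mathcal Y)+\epsilon s\big).$$

We first analyze the rounding.

**Lemma 3:** Suppose every unfolding of $\mathcal Z$ has norm at most $\beta=2\tau^{2W}$, and $\|\mathcal Z-\mathcal U\|_F\le\eta$ for some $\mathcal U\in\mathcal S_1$ and $\eta\ge\epsilon$. With probability at least $1-\delta$, Steps 4–6 give $\|(\hat O_w)\mathcal I-\mathcal U\|_F\le C\eta$.

*Proof:* Choose orthonormal coordinates in which $\mathcal U=\mathcal I$. Set
$$\delta_i^2=\sum_w\|e_i^T\cdot_w(\mathcal Z-\mathcal I)\|_F^2,\qquad\text{so that}\quad\sum_i\delta_i^2\le W\eta^2.$$
Call $i$ *good* if $\delta_i\le\theta^4$. At most $C\eta^2$ indices are not good.

Let $d(x,i)$ be $\max_w\|x_w-e_i\|$, minimized over an even number of sign changes in $x$. Such changes preserve $x^\circ$ and commute with power steps. Constants written $C_0$ do not depend on $\theta$.

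*Local convergence.* Let $i$ be good and $d=d(x,i)\le\theta$. Expand a contraction about $(e_i,\dots,e_i)$. Because $W\ge3$, every term of order zero or one contains an argument $e_i$. In these terms, $\mathcal I$ contributes a multiple of $e_i$ with coefficient $1+O(d)$, and $\mathcal Z-\mathcal I$ contributes $O(\delta_i)$. The remaining terms have norm at most $2^W\beta d^2$.

For small $\theta$, the contraction therefore has norm at least $1/2$, and the new distance is at most
$$C_0(\delta_i+d^2)\le C_0\delta_i+d/2\le\theta.$$
After $T$ steps,
$$d(x,i)\le2C_0\delta_i+2^{-T}. \tag{8}$$
Say that a kept tuple *represents* a good index $i$ if $d(x,i)\le\theta/2$. It started within $\theta$ of that index, so (8) applies.

*Every good index is represented.* For matrices $M_j$ of size $d_1\times d_2$, the Gaussian series bound [18] states that
$$\mathbb E\Big\|\sum_jg_jM_j\Big\|\le\sqrt{2v\log(d_1+d_2)},\qquad v=\max\Big(\Big\|\sum_jM_jM_j^T\Big\|,\Big\|\sum_jM_j^TM_j\Big\|\Big).$$
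For the matricized slices of $\mathcal Z$ we have $v\le\beta^2$. With probability at least $1/2$, the terms $j\ne i$ therefore contribute norm at most $C_0\sqrt{\log 2r}$ to every matricization in Step 4.

Independently, $g_i\ge\theta^{-2}\sqrt{\log2r}$ with probability at least $(2r)^{-C}$. When both events occur, each matricization divided by $g_i$ is within $C_0\theta^2$, in operator norm, of that of $e_i^{\circ(W-1)}$. The starting tuple then has $d(x,i)\le C_0\theta^2$. By (8), it passes both tests and represents $i$. A union bound shows that all good indices are represented with probability at least $1-\delta$.

*Representatives are jointly well conditioned.* Choose any one representative of each good index. Let $X_w^t$ contain their mode-$w$ vectors after $t$ power steps, with signs aligned, and let $\rho_t=\max_w\|X_w^t\|$.

The columnwise tensor product satisfies Schur's bound $\|A\odot B\|\le\|A\|\max_i\|Be_i\|$, and likewise with $A$ and $B$ exchanged. Split one factor into columns of the identity and columns of norm at most $\theta$. This gives $\|\bigodot_{v\ne w}X_v^t\|\le1+\theta\rho_t$, and hence
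$$\rho_{t+1}\le2\beta(1+\theta\rho_t).$$
Since $\rho_0\le\sqrt r$, we get $\rho_T\le C$ when $\theta\le1/(4\beta)$. Together with (8), this yields
$$\|X_w^T\|\le C,\qquad\|\operatorname{Gram}(X_w^T)-I\|_F\le C\eta. \tag{9}$$
In (9), the superscript $T$ denotes the last iterate.

*Few false tuples are selected.* Call a kept tuple *false* if it represents no good index, and let $\mathcal I_g=\sum_{i\text{ good}}e_i^{\circ W}$. We claim that a false tuple has $\langle\mathcal I_g,x^\circ\rangle<1-2\theta^3$.

Suppose instead that $\langle\mathcal I_g,x^\circ\rangle\ge1-u$ with $u=2\theta^3$. Since $\sum_i|x_{1i}x_{2i}|\le1$, some good $i$ with $\prod_wx_{wi}>0$ has $|x_{3i}|\ge1-u$. Also $\langle|x_w|,|x_3|\rangle\ge1-u$ for every $w$, with absolute values taken entrywise. Thus $d(x,i)\le2\sqrt{2u}\le\theta/2$, a contradiction.

Every false tuple therefore satisfies $\langle\mathcal Z-\mathcal I_g,x^\circ\rangle\ge\theta^3$. If Step 5 selects $m$ false tuples, the sum of their tensors has squared norm at most $2m$. Since $\|\mathcal Z-\mathcal I_g\|_F\le C\eta$, we get $\theta^3m\le C\eta\sqrt{2m}$. Hence $m\le C\eta^2$.

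*Few good indices are missed.* Step 5 selects at most one representative per index. Apply (9) to a choice containing all selected representatives. The representative $x$ of a missed index satisfies $\sum_{y\in\mathcal F}|\langle x^\circ,y^\circ\rangle|>1/2$. Sum over the missed indices, using
$$|\langle x^\circ,y^\circ\rangle|\le\tfrac12\big(\langle x_1,y_1\rangle^2+\langle x_2,y_2\rangle^2\big).$$
By (9), false tuples contribute at most $Cm$ and the others at most $C\eta^2$. So at most $C\eta^2$ indices are missed.

After Step 6, all but $C\eta^2$ tuples represent distinct indices. By (8), the matrix of mode-$w$ vectors is within $C\eta$ of a signed permutation matrix $Q_w$, where $(Q_w)\mathcal I=\mathcal I$. The same holds for $\hat O_w$, and (1) completes the proof. ∎

*Proof of Theorem 4:* Let $s=1$ and $\eta=\operatorname{dist}(\mathcal Y,\mathcal S_\tau)$, attained at $\mathcal X=(A_w)\mathcal I$.

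*Compression.* We have $\|(I-V_wV_w^T)X_{(w)}\|_F\le2\eta$ and $\sigma_r(X_{(w)})\ge\tau^{-W}$. The column spaces of $A_w$ and $V_w$ therefore have orthonormal bases within $C\eta$ of each other. Replace one basis by the other. This preserves the singular values of $A_w$ and, by (1), moves $\mathcal X$ by at most $C\eta$. We may thus assume that the factors are $r\times r$ and $\|\mathcal Y-\mathcal X\|_F\le C\eta$.

*Clipping.* Each clipping is a Euclidean projection onto a convex set containing $\mathcal X$, so the distance to $\mathcal X$ does not increase. Each also reduces $\|\mathcal Y\|_F^2$ by at least one, and $\|\mathcal Y\|_F^2\le Cr^W$ after the first. Step 2 therefore ends in polynomial time, with $\|\mathcal Y\|_F^2\le Cr$.

*Convergence of Step 3.* On the feasible set of (7), $|\Psi|\le Cr$ and $\nabla\Psi$ is $Cr$-Lipschitz. Moreover, $\Psi$ is $\tau^{-4}$-strongly convex in each block. Among $N$ sweeps, one therefore moves the variables by at most $C\sqrt{r/N}$. At its endpoint $P$, block optimality gives
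$$\langle\nabla\Psi(P),P'-P\rangle\ge-Cr\sqrt{r/N}\,\|P'-P\|_F\quad\text{for all feasible }P'.$$

Let $P_w^*=(A_wA_w^T)^{-1}$, which is feasible. For $0\le t\le1$, consider
$$P_w(t)=P_w^{1/2}\big(P_w^{-1/2}P_w^*P_w^{-1/2}\big)^tP_w^{1/2}.$$
This curve is feasible, because the weighted geometric mean is monotone in both arguments [19]. Along it, $\Psi$ is a nonnegative combination of exponentials plus an affine function, and so is convex. Its initial velocity has norm at most $C\sqrt r$. Therefore $\Psi(P)\le\Psi(P^*)+Cr^2/\sqrt N$. Later sweeps do not increase $\Psi$, so the final iterate satisfies $\Psi(P)\le\Psi(P^*)+\epsilon^2$.

*The whitened tensor.* Write $\mathcal Y=(A_w)(\mathcal I+\Delta)$, with $\|\Delta\|_F\le C\eta$. Take polar decompositions $P_w^{1/2}A_w=O_we^{G_w/2}$. The self-adjoint operator $G=\sum_wG_w\cdot_w$ has norm at most $C$, and $\sum_w\operatorname{tr}G_w=\langle\mathcal I,G\mathcal I\rangle$. Hence
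$$\begin{aligned}\epsilon^2\ge\Psi(P)-\Psi(P^*)&=\langle\mathcal I,(e^G-1-G)\mathcal I\rangle+2\langle\Delta,(e^G-1)\mathcal I\rangle+\langle\Delta,(e^G-1)\Delta\rangle\\&\ge C^{-1}\|G\mathcal I\|_F^2-C\|\Delta\|_F\|G\mathcal I\|_F-\|\Delta\|_F^2.\end{aligned}$$
It follows that $\|G\mathcal I\|_F\le C(\eta+\epsilon)$. Thus $\mathcal Z=(O_w)e^{G/2}(\mathcal I+\Delta)$ is within $C(\eta+\epsilon)$ of $(O_w)\mathcal I$.

The unfoldings of $\mathcal Z$ have norm at most $2\tau^{2W}$, so Lemma 3 applies. Undoing the bounded changes of basis proves the theorem. ∎

## V. Recovery from Quantized Measurements

We use the fully observed model of [1], with known boundaries $\omega_l$ and known noise distribution function $\Phi$. Independently for each multi-index $i$, the measurement $\mathcal Q_i$ equals $l$ with probability
$$f_l(\mathcal X_i^*)=\Phi(\omega_l-\mathcal X_i^*)-\Phi(\omega_{l-1}-\mathcal X_i^*).$$
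Assume $\|\mathcal X^*\|_\infty\le\alpha$ and, on $[-\alpha,\alpha]$,
$$|(\log f_l)'|\le L_\alpha,\qquad-(\log f_l)''\ge\gamma_\alpha>0.$$
Let $F(\mathcal X)=-\sum_i\log f_{\mathcal Q_i}(\mathcal X_i)$ and $n=\max_wn_w$. In counting running time, $W$, $\kappa$, $\alpha$ and the measurement model are fixed, and the $f_l$ can be evaluated.

**Theorem 5:** Let $\kappa<\sqrt{W-1}$. There is $C=C(W,\kappa)$ with the following property. Suppose $\mathcal X^*$ has known rank $r$, $\kappa_r(\mathcal X^*)\le\kappa$, and
$$\underline\sigma(\mathcal X^*)\ge C\frac{L_\alpha}{\gamma_\alpha}\,n^{\lceil W/2\rceil/2}. \tag{10}$$
Then a randomized polynomial-time algorithm returns a rank-$r$ tensor which, with probability at least $1-3e^{-n}$, satisfies
$$\|\hat{\mathcal X}-\mathcal X^*\|_F\le C\frac{L_\alpha}{\gamma_\alpha}\sqrt{rn}.$$

For equal dimensions, the root mean squared error is $O(\sqrt{r/n^{W-1}})$. This is also the order of the lower bound that [1] gives over all bounded tensors of rank at most $r$. If the entries have constant root mean square size and $n$ is large, (10) allows $r$ up to a constant fraction of $n$ for $W=3$, and every $r\le n$ for $W\ge4$.

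**Lemma 4:** Let $\mathcal X=(A_w)\mathcal I$, with the singular values of all $A_w$ in $[1/\tau,\tau]$, and let $\mathcal X'\in\mathcal S_\tau$. There is a factorization $\mathcal X'=(B_w)\mathcal I$ with column norms at most $C$ and $\|A_w-B_w\|_F\le C\|\mathcal X-\mathcal X'\|_F$.

*Proof:* Start with factors $B_w$ as in the definition of $\mathcal S_\tau$. Denote columns by $a_{wi}$ and $b_{wi}$, and let $u_{wi}$ be row $i$ of the pseudoinverse of $A_w$. Put
$$\delta_i^2=\sum_w\|u_{wi}\cdot_w(\mathcal X-\mathcal X')\|_F^2,\qquad\text{so that}\quad\sum_i\delta_i^2\le C\|\mathcal X-\mathcal X'\|_F^2.$$

With $x=u_{1i}B_1$, the tensor $\sum_jx_jb_{2j}\circ\cdots\circ b_{Wj}$ is within $\delta_i$ of $a_{2i}\circ\cdots\circ a_{Wi}$. Applying bounded left inverses shows that $\operatorname{diag}(x)$ is within $C\delta_i$ of a matrix of rank at most one. Hence, for some $j$,
$$\|a_{2i}\circ\cdots\circ a_{Wi}-x_jb_{2j}\circ\cdots\circ b_{Wj}\|_F\le C\delta_i. \tag{11}$$

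Suppose $\delta_i$ is below a small constant. Then the lines spanned by $a_{wi}$ and $b_{wj}$ have angle at most $C\delta_i$ for $w\ne1$. Contracting in mode 2 gives the same conclusion for $w\ne2$. Distinct columns of $A_3$, and of $B_3$, are separated by a constant angle. So both arguments give the same $j$, and $i\mapsto j$ is injective.

We now have $b_{1j}\circ\cdots\circ b_{Wj}=t\,a_{1i}\circ\cdots\circ a_{Wi}+O(\delta_i)$ for some $t$. Contracting with $u_{1i}$ and using (11) gives $t=1+O(\delta_i)$. The columns can therefore be rescaled, keeping their outer product, so that $\|a_{wi}-b_{wj}\|\le C\delta_i$.

Match the remaining indices arbitrarily. Their $\delta_i$ are bounded below, so the same inequality holds. ∎

*Proof of Theorem 5:* Let $X_\square$ denote a fixed unfolding with $\lfloor W/2\rfloor$ row modes. The entries of $\mathcal G=\nabla F(\mathcal X^*)$ are independent, centered and bounded by $L_\alpha$. Hoeffding's inequality and nets of unit spheres give, with probability at least $1-2e^{-n}$,
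$$\sup_x|\langle\mathcal G,x^\circ\rangle|\le CL_\alpha\sqrt n,\qquad\|G_\square\|\le\lambda:=CL_\alpha n^{\lceil W/2\rceil/2}. \tag{12}$$
The supremum is over tuples of unit vectors. Set $\nu=CL_\alpha\sqrt{rn}$ with a sufficiently large constant.

Let $R$ be a norm satisfying $|\langle\mathcal G,\mathcal D\rangle|\le R(\mathcal D)$ for all $\mathcal D$. Given a center $\mathcal X$, let $\mathcal Y$ solve the convex problem
$$\min_{\|\mathcal Y\|_\infty\le\alpha}F(\mathcal Y)+R(\mathcal Y-\mathcal X) \tag{13}$$
to accuracy $\nu^2/\gamma_\alpha$. Strong convexity of $F$ and the triangle inequality give
$$\frac{\gamma_\alpha}2\|\mathcal Y-\mathcal X^*\|_F^2\le2R(\mathcal X^*-\mathcal X)+\frac{\nu^2}{\gamma_\alpha}. \tag{14}$$

*Initialization.* Take $\mathcal X=0$ and $R(\mathcal D)=\lambda\|D_\square\|_*$. We have $R(\mathcal X^*)\le\lambda\sqrt r\|\mathcal X^*\|_F$ and $\|\mathcal X^*\|_F\ge\sqrt r\,\underline\sigma(\mathcal X^*)$. By (10) and (14), the solution $\mathcal Y_0$ has relative error at most $1/2$.

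Thus $s=\|\mathcal Y_0\|_F/\sqrt r$ is within a factor $2\kappa$ of $\underline\sigma(\mathcal X^*)$. Theorem 1 gives $\mathcal X^*\in\mathcal S_\tau(s)$ for a constant $\tau$. Choose any $\mathcal X_1\in\mathcal S_\tau(s)$.

*Iteration.* Given $\mathcal X_t=s(A_w)\mathcal I$, define
$$\mathcal T(E)=\sum_wA_1\circ\cdots\circ A_{w-1}\circ E_w\circ A_{w+1}\circ\cdots\circ A_W,$$
$$R_t(\mathcal D)=\min_{E_1,\dots,E_W}\Big\{\nu\sum_w\|E_w\|_F+\lambda\|(\mathcal D-\mathcal T(E))_\square\|_*\Big\}.$$
By (12) and Cauchy–Schwarz over the $r$ columns, $|\langle\mathcal G,\mathcal D\rangle|\le R_t(\mathcal D)$. Solve (13) with this norm and center $\mathcal X_t$. Apply Algorithm 1 to the solution with $\epsilon=\min\{1/2,\nu/(\gamma_\alpha s)\}$, and call the result $\mathcal X_{t+1}$.

Let $d_t=\|\mathcal X_t-\mathcal X^*\|_F$. Apply Lemma 4 after dividing by $s$, and expand $\mathcal X^*-\mathcal X_t$ in the factor differences. The linear terms equal $\mathcal T(E)$ with $\sum_w\|E_w\|_F\le Cd_t$. The remaining rank-one terms each contain at least two column differences, so their norms sum to at most $Cd_t^2/s$. Hence
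$$R_t(\mathcal X^*-\mathcal X_t)\le C\nu d_t+C\lambda d_t^2/s.$$
Theorem 4 and (14) now give
$$d_{t+1}^2\le C\Big(\frac{\nu d_t}{\gamma_\alpha}+\frac{\lambda d_t^2}{\gamma_\alpha s}+\frac{\nu^2}{\gamma_\alpha^2}\Big)\le\frac{d_t^2}2+C\frac{\nu^2}{\gamma_\alpha^2},$$
provided the constant in (10) is large enough.

Since $d_1\le Cs\sqrt r\le C\alpha n^{W/2}$, the claimed error is reached after $O(\log n)$ iterations. Each convex problem needs only inverse-polynomial accuracy, and $1/\epsilon$ is polynomial in $n$. Choose the failure probabilities of the calls to Algorithm 1 to sum to at most $e^{-n}$. ∎

## VI. Conclusion

Below condition number $\sqrt{W-1}$, a CP approximation can be replaced, at a constant-factor cost, by an SVD-tensor in well-conditioned bases. The threshold is sharp, and the constants do not depend on the rank or the dimensions. This gives polynomial-time approximation and, under (10), quantized recovery at the rate of SVD-tensors.

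The constants and running-time exponents have not been optimized. The results do not cover ranks above the smallest dimension, missing entries, or unknown quantization boundaries.
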